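\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cf}{{\mathcal F}}
\newcommand{\cq}{{\mathcal Q}}
\newcommand{\cu}{{\mathcal U}}
\newcommand{\cb}{{\mathcal B}}
\newcommand{\vs}{v^\star}
\newcommand{\ts}{\theta^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{{\bf 1}}
\newcommand{\ind}[1]{{\bf 1}_{\{#1\}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Greedy adaptive importance sampling:\\ the variance is the critical criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The greedy importance sampler draws each point from the density that minimises the variance estimated on the previous points, plus a fixed penalty worth one sample. It has no gain sequence, truncation or defensive mixture. We prove that its estimator converges in $L^1$ as soon as one density has finite variance and penalty, and the level sets of the densities have finite bracketing numbers. The family need not be compact, convex or finite dimensional. If the penalty is finite along a minimising sequence and the weights of nearly optimal densities satisfy a domination condition, the estimator is asymptotically normal with the smallest variance in the family. The exponent $2$ is critical. When the moment of order $\alpha$ of the weights is minimised instead, consistency needs no condition on level sets if $\alpha>2$. For every $\alpha\in[1,2)$, cross-entropy included, the estimator can converge to a wrong value in a binomial model. For Gaussian drifts we give a recursive version with neither gain nor penalty, which has the optimal limiting variance whenever the variance is finite for every drift. All the results are asymptotic.
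\end{abstract}

\section{Introduction}

Importance sampling computes an integral $\mu=\int F\,d\lambda$ by averaging weights $F(Y)/q(Y)$, where $Y$ has density $q$. Every positive density gives the right mean, and the variance is $v(q)-\mu^2$, where
\[
v(q)=\int \frac{F^2}{q}\,d\lambda .
\]
Given a family $\cq$ of densities, the aim is to reach $\vs=\inf_{\cq}v$ automatically. An adaptive scheme draws $Y_n$ from a density $q_{n-1}\in\cq$ built from the past and returns
\begin{equation}\label{xi}
\xi_n=\frac1n\sum_{i=1}^n H_i,\qquad H_i=\frac{F(Y_i)}{q_{i-1}(Y_i)} .
\end{equation}

Following Arouna~\cite{Ar}, Lapeyre and Lelong~\cite{LL} showed, under local moment conditions, that $\xi_n$ has the optimal limiting variance when the parameter of $q_n$ converges to the minimiser. For Gaussian drifts they obtained such a parameter from a Robbins--Monro algorithm with random truncations. Their paper ends on a difficulty. This algorithm depends heavily on its gain sequence, while the gain-free alternative, the sample average approximation of Jourdain and Lelong~\cite{JL}, is not adaptive.

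\paragraph{The greedy algorithm}
There is an obvious adaptive form of sample average approximation. Fix a function $r>0$ and set
\begin{equation}\label{J}
J_n(q)=R(q)+\sum_{i=1}^n\frac{F(Y_i)^2}{q_{i-1}(Y_i)\,q(Y_i)},\qquad R(q)=\int\frac rq\,d\lambda .
\end{equation}
Each term of the sum has conditional mean $v(q)$. The penalty $R$ is the second moment for the integrand $\sqrt r$. It counts as a single sample and does not grow with $n$.

\begin{algo}[Greedy importance sampling]\label{greedy}
Fix integers $\tau_n$ with $\lfloor n/2\rfloor\le\tau_n\le n$ and tolerances $\eps_n\ge0$ tending to $0$. For $n\ge0$, choose $q_n\in\cq$ such that
\[
J_{\tau_n}(q_n)\le(1+\eps_n)\inf_{\cq}J_{\tau_n},
\]
draw $Y_{n+1}$ from $q_n$, and update \eqref{xi}.
\end{algo}

The basic case is $\tau_n=n$ and $\eps_n=0$. One may also optimise only when $n$ is a power of $2$. Either way, $F$ is evaluated once per sample.

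The danger is self-confirmation. A density that neglects a region collects no evidence about it, and further data may lead it to neglect the region even more. Greedy rules are known to fail in this way in adaptive control~\cite{LR} and in cross-entropy optimisation~\cite{CJK}. The usual protections are a compact parameter set, truncations, or a mixture with a defensive density.

We prove that the variance criterion can do without them, and that among the moments of the weights it is the borderline case.
\begin{itemize}
\item Suppose that some density has finite $v$ and $R$, and that the sets $\{q<t\}$ have finite bracketing numbers. Then $\xi_n\to\mu$ in $L^1$ (Theorem~\ref{lln}). The bracketing condition holds for exponential families, for mixtures with a given number of Gaussian or Student components, and for all log-concave densities.
\item Suppose also that $R$ is finite along a minimising sequence and that the weights of the \emph{nearly optimal} densities are dominated. Then $v(q_n)\to\vs$ almost surely and the central limit theorem holds with variance $\vs-\mu^2$ (Theorem~\ref{clt}). The minimiser need not be unique, and the other densities may have infinite variance.
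\item If the criterion is the moment of order $\alpha>2$, consistency only needs one density with finite moment and penalty. For each $\alpha\in[1,2)$ it fails with positive probability in a binomial model (Theorem~\ref{threshold}). The case $\alpha=1$ is cross-entropy.
\end{itemize}
The threshold has a short explanation. The optimal value of the criterion of order $\alpha>1$ grows like $n$, so the penalty allows a region to be sampled with probability as small as $n^{-1/(\alpha-1)}$. These probabilities are summable exactly when $\alpha<2$. At $\alpha=2$, the penalty only guarantees of order $\log n$ visits in $n$ draws. The main step of the proof (Lemma~\ref{explore}) shows that these few visits accumulate enough weight to start a law of large numbers.

\paragraph{The recursive algorithm}
Algorithm~\ref{greedy} stores the sample. For the Gaussian drifts of~\cite{LL}, we replace the past by a single lower bound of the criterion. This gives a recursion on one vector and one scalar, with no gain, truncation or penalty. It has the optimal limiting variance if $v$ is finite for every drift (Theorem~\ref{online}), whereas \cite[Theorem 5.1]{LL} asks for a moment of order $4+\eps$ of the payoff. Under fourth moments of the weights, its parameter converges at rate $n^{-1/2}$ with no condition on a gain.

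\paragraph{Earlier work}
Updating the density from all past weighted samples goes back to Oh and Berger~\cite{OB}. The closest result to ours is due to Delyon and Portier~\cite{DP18}, who consider \eqref{J} without the penalty, among other criteria. They prove asymptotic optimality for a compact parameter set with a unique minimiser. Their moment conditions are uniform over the whole family and include $\sup_\theta\int(\sup_{\theta'}F^2/q_{\theta'})^2/q_\theta<\infty$, which rules out self-confirmation from the start.

Stochastic gradient methods have been analysed for exponential families on compact sets~\cite{RB,AM}. Lemaire and Pag\`es~\cite{LP} remove the truncations for translations and exponential tilts, using a gain sequence and a growth bound on the payoff. Akyildiz~\cite{Ak} treats non-convex families by adding Langevin noise, under smoothness and dissipativity assumptions. Defensive mixtures are studied in~\cite{OZ,DP21}. On a finite space, Borsos, Krause and Levy~\cite{BKL} minimise a penalised second moment and mix the result with the uniform law. Our recursion borrows two devices from optimisation: estimate sequences~\cite{Ne} and implicit steps~\cite{TA}.

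Section~\ref{sec-found} proves the two limit theorems and Section~\ref{sec-crit} the threshold. Section~\ref{sec-ex} checks the assumptions on examples. Section~\ref{sec-gauss} treats Gaussian drifts.

\section{Mathematical foundations of the greedy rule}\label{sec-found}

\textsc{Notations}:
\begin{itemize}
\item $\lambda$ is a $\sigma$-finite measure, and $F$ is integrable and not a.e.\ zero. Integrals are with respect to $\lambda$ unless stated otherwise. The elements of $\cq$ are everywhere positive probability densities.
\item The random density $q_n$ is measurable with respect to $\cf_n=\sigma(Y_1,\dots,Y_n)$, jointly with its argument. We write $\E_n=\E(\,\cdot\,|\cf_n)$.
\item $\Lambda_n(g)=\sum_{i\le n}g(Y_i)/q_{i-1}(Y_i)$, so that $J_n(q)=R(q)+\Lambda_n(F^2/q)$.
\item $v_M(q)=\int|F|\min(|F|/q,M)$ is a truncated second moment. It increases to $v(q)$ as $M\to\infty$.
\end{itemize}
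We use two global assumptions.
\begin{description}
\item[(A1)] $\vs<\infty$ and $\vs=\inf\{v(q): q\in\cq,\ R(q)<\infty\}$.
\item[(A2)] For each $\eps>0$ there is a finite collection $\cb_\eps$ of measurable sets with the following property. Every set $C=\{q<t\}$, with $q\in\cq$ and $t>0$, contains some $B\in\cb_\eps$ such that $\int_{C\setminus B}|F|\le\eps$.
\end{description}
Consistency requires much less than global minimisation. We only need a constant $\kappa$ and a fixed $p\in\cq$ such that
\begin{equation}\label{weak}
v(p)+R(p)<\infty\qquad\text{and}\qquad J_{\tau_n}(q_n)\le\kappa\,J_{\tau_n}(p)\quad\text{for all }n .
\end{equation}
Algorithm~\ref{greedy} satisfies this for every $p$ with $v(p)+R(p)<\infty$. So does any local optimiser whose output is never worse than $p$.

We first collect four standard facts.

\begin{lemma}\label{tools}
Let $(x_n)$ be a nonnegative adapted sequence.
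\begin{enumerate}
\item[(a)] If $x_n$ is nondecreasing and $\E x_n=O(n)$, then $x_n=O(n\log^2n)$ a.s.
\item[(b)] If the $x_n$ are bounded by a constant, then $\sum_{i\le n}x_i=(1+o(1))\sum_{i\le n}\E_{i-1}x_i+O(1)$ a.s.
\item[(c)] If $\P(x_n>t|\cf_{n-1})\le D(t)$ for all $t>0$, with $D$ deterministic, nonincreasing and integrable, then $\sum_{i\le n}(x_i-\E_{i-1}x_i)=o(n)$ a.s.
\item[(d)] If $\E x_n\to c<\infty$ and $\liminf x_n\ge c$ a.s., then $x_n\to c$ in $L^1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use Markov's inequality and the Borel--Cantelli lemma along $n=2^k$. Point (b) is L\'evy's form of that lemma, see~\cite{DF}. For (c), the series $\sum\P(x_i>i)$ and $\sum i^{-2}\E(x_i\wedge i)^2$ are bounded by a multiple of $\int_0^\infty D(t)\,dt$, and $\E_{i-1}(x_i-i)_+\le\int_i^\infty D(t)\,dt\to0$. Apply the martingale strong law to $x_i\wedge i$. For (d), note that $\E(c-x_n)_+\to0$ by dominated convergence.
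\end{proof}

\subsection{A law of large numbers without forced exploration}

The next lemma makes no assumption on the size of $\cq$.

\begin{lemma}[Self-exploration]\label{explore}
Assume \eqref{weak}. Let $B$ be a set with $0<\lambda(B)<\infty$ on which $r\ge a>0$. Then, almost surely, $\Lambda_n(\one_B)\ge n^{1-o(1)}$.
\end{lemma}
\begin{proof}
Let $L_n=1+n+J_n(p)$. Its increments have conditional mean $b=1+v(p)$, and
\begin{equation}\label{Lbounds}
n+1\le L_n=O(n\log^2n)\quad\text{a.s.}
\end{equation}
Fix $\delta\in(0,1/2)$ and write $k=\lceil n^{1-\delta}\rceil$.

\emph{Step 1: a harmonic sum.} Let $x_i=\log(L_i/L_{i-1})$. Since $\log(1+x)\le\min(x,\sqrt x)$, we have $\E_{i-1}x_i\le b/L_{i-1}$ and $\E_{i-1}x_i^2\le b/i$. The series $\sum 1/(i\log^2i)$ converges, so the martingale strong law gives $\sum_{i\le n}(x_i-\E_{i-1}x_i)=o(\log n)$ a.s. With \eqref{Lbounds},
\begin{equation}\label{harm}
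b\sum_{k<i\le n}\frac1{L_{i-1}}\ge\log\frac{L_n}{L_k}-o(\log n)=(\delta-o(1))\log n .
\end{equation}

\emph{Step 2: the penalty.} By \eqref{weak}, $R(q_{i-1})\le\kappa L_{i-1}$. Hence $\lambda(B\cap\{q_{i-1}<t\})\le t\kappa L_{i-1}/a$. With $\eta=a\lambda(B)/(2\kappa)$ and $t_i=\eta/L_{i-1}$, this gives
\begin{equation}\label{half}
\lambda(B\cap\{q_{i-1}\ge t_i\})\ge\lambda(B)/2 .
\end{equation}

\emph{Step 3: rare visits carry large weights.} Let $V_i=1+\Lambda_i(\one_B)$. For a constant $K>0$, set
\[
y_i=\one_B(Y_i)\log\Big(1+K\wedge\frac1{q_{i-1}(Y_i)V_{i-1}}\Big)\le\log\frac{V_i}{V_{i-1}} .
\]
Then $\E_{i-1}y_i=\int_B\varphi_i(q_{i-1})$, where
\[
\varphi_i(s)=\min\Big\{s\log(1+K),\ s\log\Big(1+\frac1{sV_{i-1}}\Big)\Big\}.
\]
This function is nondecreasing, and it equals $s\log(1+K)$ when $sV_{i-1}\le1/K$.

Suppose that $V_n\le n^{1-2\delta}$ for some large $n$. For $k<i\le n$ we then have $t_iV_{i-1}\le\eta n^{-\delta}\le1/K$. By \eqref{half} and \eqref{harm},
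\[
\sum_{i\le n}\E_{i-1}y_i\ge\frac{\lambda(B)}2\log(1+K)\sum_{k<i\le n}t_i\ge\frac{\lambda(B)\eta\log(1+K)}{2b}(\delta-o(1))\log n .
\]
On the other hand $\sum_{i\le n}y_i\le\log V_n\le\log n$, so the left side is at most $(1+o(1))\log n$ by Lemma~\ref{tools}(b). The constants $\eta$ and $b$ do not depend on $K$. Choose $K$ with $\lambda(B)\eta\delta\log(1+K)>2b$. The two bounds are then incompatible for large $n$. Thus $V_n>n^{1-2\delta}$ eventually, and $\delta$ is arbitrary.
\end{proof}

\begin{theorem}[Law of large numbers]\label{lln}
Assume (A2).
\begin{enumerate}
\item[(i)] Under \eqref{weak}, $\E|\xi_n-\mu|\to0$. More generally, $\Lambda_n(g)/n\to\int g$ in $L^1$ for every integrable $g$ that vanishes where $F$ does.
\item[(ii)] For Algorithm~\ref{greedy} under (A1), $(v_M(q_n)-\vs)_+\to0$ in probability for every $M$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the neglected region is small.} We claim that
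\begin{equation}\label{neglect}
\int_{\{q_n<n^{-1/2}\}}|F|\longrightarrow0\quad\text{a.s.}
\end{equation}
Fix $\eps>0$. In each $B\in\cb_\eps$ with $\int_B|F|>0$, choose a subset $B'$ of finite positive measure on which $r$ and $F^2$ are at least some $a>0$. If the integral in \eqref{neglect} exceeds $\eps$, then $\{q_n<n^{-1/2}\}$ contains one of these finitely many sets $B'$. By Lemma~\ref{explore}, this implies
\[
\kappa L_n\ge J_{\tau_n}(q_n)\ge a\,n^{1/2}\Lambda_{\tau_n}(\one_{B'})\ge n^{3/2-o(1)} .
\]
By \eqref{Lbounds}, it can only happen finitely often.

\emph{Step 2: proof of (i).} Let $g\ge0$ be bounded, integrable and zero on $\{F=0\}$. Put
\[
x_{i+1}=\frac{g(Y_{i+1})}{q_i(Y_{i+1})}\ind{q_i(Y_{i+1})\ge i^{-1/2}} .
\]
Then $\E_ix_{i+1}^2\le i^{1/2}\int g^2$. Also $\E_ix_{i+1}\to\int g$ a.s., by \eqref{neglect} and absolute continuity. The martingale strong law gives
\begin{equation}\label{lower}
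\liminf_n\Lambda_n(g)/n\ge\int g\quad\text{a.s.}
\end{equation}
By monotone convergence, \eqref{lower} also holds for unbounded $g$. Since $\E\Lambda_n(g)=n\int g$, Lemma~\ref{tools}(d) yields convergence in $L^1$. Signed functions follow by linearity.

\emph{Step 3: a uniform lower bound.} We claim that, for every $M$,
\begin{equation}\label{ulln}
\liminf_n\ \inf_{q\in\cq}\big(J_n(q)/n-v_M(q)\big)\ge0\quad\text{a.s.}
\end{equation}
For $s>0$ let $g_s=F^2\ind{s|F|<M}\le M|F|/s$. Then
\[
|F|\min(|F|/q,M)=\int_0^\infty g_s\ind{q<1/s}\,ds,
\]
and the integrand is nonincreasing in $s$. Moreover $\int_0^\infty(\int g_s)\,ds=M\int|F|<\infty$. Given $\delta>0$, we can therefore find $h>0$ and $N$ such that the Riemann sum $g^q=h\sum_{j=1}^Ng_{jh}\ind{q<1/(jh)}$ satisfies, for every $q$,
\[
g^q\le F^2/q,\qquad\int g^q\ge v_M(q)-\delta .
\]
Replace each set $\{q<1/(jh)\}$ by the subset in $\cb_\eps$ given by (A2). This lowers $g^q$, and lowers its integral by at most $NM\eps$. As $q$ varies, only finitely many functions are obtained. Apply \eqref{lower} to each of them, then let $\eps$ and $\delta$ tend to $0$.

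\emph{Step 4: proof of (ii).} By \eqref{ulln}, for every $p$ with $v(p)+R(p)<\infty$,
\begin{equation}\label{compare}
v_M(q_n)\le(1+\eps_n)\,J_{\tau_n}(p)/\tau_n+o(1)\quad\text{a.s.}
\end{equation}
By (i) with $g=F^2/p$, the right side tends to $v(p)$ in probability. Conclude with (A1).
\end{proof}

Part (ii) needs no moment assumption beyond (A1). It says that the weights have at most the optimal second moment, apart from values that escape to infinity.

\subsection{A central limit theorem for the greedy rule}

To control those values we add a local assumption. Let
\[
\cu_M=\{q\in\cq: v_M(q)\le\vs+1/M\}.
\]
These sets decrease with $M$.
\begin{description}
\item[(A3)] There are an integer $M$ and a nonincreasing integrable function $D$ such that
\[
\int q\,\ind{F^2>t\,qq'}\le D(t)\qquad\text{for all }q,q'\in\cu_M\text{ and }t>0 .
\]
\end{description}
A sufficient condition is that, for some $M$ and some $\eta>0$,
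\begin{equation}\label{lyap}
\sup_{q\in\cu_M}\int|F|\,(|F|/q)^{1+\eta}<\infty .
\end{equation}
Indeed, H\"older's inequality for the measure $|F|\lambda$ then bounds $\int q\,(F^2/qq')^{1+\eta/2}$ uniformly on $\cu_M$.

\begin{theorem}[Central limit theorem]\label{clt}
Under (A1), (A2) and (A3), Algorithm~\ref{greedy} satisfies
\[
v(q_n)\to\vs,\qquad\xi_n\to\mu,\qquad\sigma_n^2:=\frac1n\sum_{i=1}^nH_i^2-\xi_n^2\to\vs-\mu^2\qquad\text{a.s.},
\]
and $\sqrt n(\xi_n-\mu)$ converges in law to ${\mathcal N}(0,\vs-\mu^2)$.
\end{theorem}
\begin{proof}
\emph{Step 1: the sequence stays in $\cu_M$.} Let $\delta=1/(5M)$. Take $p$ with $R(p)<\infty$ and $v(p)\le\vs+\delta$, so that $p\in\cu_M$. Write $u_n=J_n(p)/n$ and $\chi_i=\ind{q_{i-1}\in\cu_M}$. By (A3) and Lemma~\ref{tools}(c),
\[
N_n:=\sum_{i\le n}\chi_i\big(J_i(p)-J_{i-1}(p)-v(p)\big)=o(n)\quad\text{a.s.}
\]
By \eqref{compare}, there is a.s.\ a time after which $|N_n|\le\delta n$ and
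\begin{equation}\label{impl}
u_{\tau_n}\le v(p)+3\delta\ \Longrightarrow\ q_n\in\cu_M .
\end{equation}
We know that $u_n\to v(p)$ in probability. As $J_n(p)$ is monotone in $n$, the same holds for $\max\{u_j:\lfloor n/2\rfloor\le j\le n\}$, and the convergence is almost sure along a subsequence. So there is a.s.\ an $n_0$, beyond the time above, at which this maximum is at most $v(p)+\delta$.

Suppose that $n\ge n_0$ and that $u_j\le v(p)+3\delta$ for $\lfloor n_0/2\rfloor\le j\le n$. By \eqref{impl}, $q_{n_0},\dots,q_n$ belong to $\cu_M$. Therefore
\[
J_{n+1}(p)=J_{n_0}(p)+(n+1-n_0)v(p)+N_{n+1}-N_{n_0}\le(n+1)(v(p)+3\delta).
\]
By induction, $q_n\in\cu_M$ for all $n\ge n_0$.

\emph{Step 2: the variance converges.} It follows that $u_n\to v(p)$ a.s. Let $p$ run through a minimising sequence. Then \eqref{compare} gives $\limsup v_{M'}(q_n)\le\vs$ a.s.\ for every integer $M'$. By (A3) with $q'=q$, the squared weights are uniformly integrable over $\cu_M$. Hence $v_{M'}\to v$ uniformly on $\cu_M$, and $v(q_n)\to\vs$ a.s.

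\emph{Step 3: the estimator.} Almost surely $\chi_i=1$ for large $i$, so we may replace $H_i-\mu$ by $\chi_i(H_i-\mu)$. These are martingale differences. Their conditional variances are bounded and tend to $\vs-\mu^2$, and domination by $D$ gives the conditional Lindeberg condition. The strong law and the central limit theorem for martingales \cite[Corollary 3.1]{HH} apply. Finally, Lemma~\ref{tools}(c) applied to $\chi_iH_i^2$ gives the limit of $\sigma_n^2$.
\end{proof}

\begin{corollary}[Confidence intervals]
Under the same assumptions, if $\vs>\mu^2$, then $\sqrt n(\xi_n-\mu)/\sigma_n$ converges in law to ${\mathcal N}(0,1)$.
\end{corollary}

\section{The critical exponent}\label{sec-crit}

Let $\Phi_\alpha(s)=s^{1-\alpha}$ for $\alpha>1$, and $\Phi_1(s)=-\log s$. Then $\int|F|^\alpha\Phi_\alpha(q)$ is the moment of order $\alpha$ of the weights, or the cross-entropy when $\alpha=1$. The corresponding criterion is
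\[
J^\alpha_n(q)=\int r\,\Phi_\alpha(q)+\Lambda_n\big(|F|^\alpha\Phi_\alpha(q)\big).
\]
Theorem~\ref{lln} covers $\alpha=2$.

\begin{theorem}\label{threshold}
\begin{enumerate}
\item[(i)] Let $\alpha>2$ and let $\cq$ be arbitrary. Suppose that $J^\alpha_{\tau_n}(q_n)\le\kappa J^\alpha_{\tau_n}(p)$ for all $n$, where $p\in\cq$ satisfies $\int(r+|F|^\alpha)p^{1-\alpha}<\infty$. Then $\E|\xi_n-\mu|\to0$.
\item[(ii)] Let $1\le\alpha<2$ and let $k>1/(2-\alpha)$ be an integer. On $\{0,\dots,k\}$ with the counting measure, take the binomial laws with parameters $k$ and $s\in(0,1)$, the integrand $F=\one_{\{0,k\}}$, and any $r>0$. Let $q_n$ minimise $J_n^\alpha$. Then $\mu=2$, but with positive probability $\xi_n\to1$ and $\sigma_n\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Choose $\beta$ with $1/(\alpha-1)<\beta<1$. By Lemma~\ref{tools}(a),
\[
\int_{\{q_n<n^{-\beta}\}}r\le n^{-\beta(\alpha-1)}\kappa J_n^\alpha(p)\longrightarrow0\quad\text{a.s.}
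\]
Since $r>0$, \eqref{neglect} holds with $n^{-\beta}$ in place of $n^{-1/2}$. Step 2 of the proof of Theorem~\ref{lln} then applies, because $\sum i^{\beta-2}<\infty$.

(ii) As a function of $\log(s/(1-s))$, the criterion is strictly convex and tends to infinity at both ends. So it has a unique minimiser, which changes only when $0$ or $k$ is drawn. Let $s_j$ be its value after $j$ draws of $0$ and none of $k$. This number is deterministic. It minimises $R_\alpha(s)+w_j\varphi(s)$, where $R_\alpha\ge0$ is the penalty and
\[
w_j=\sum_{i<j}(1-s_i)^{-k}\ge j,\qquad\varphi(s)=\Phi_\alpha((1-s)^k)-\Phi_\alpha(1).
\]
Put $\beta=k(\alpha-1)$ if $\alpha>1$, and $\beta=1/2$ if $\alpha=1$. In both cases $k>1+\beta$.

There are constants $c,C>0$ such that $\varphi(s)\ge cs$ on $(0,1)$, while $\varphi(u)\le Cu$ and $R_\alpha(u)\le Cu^{-\beta}$ for $u\le1/2$. The last bound holds because every atom then has probability at least $u^k$. For large $j$, compare $s_j$ with $u=w_j^{-1/(1+\beta)}$:
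\[
c\,w_js_j\le Cu^{-\beta}+Cw_ju=2Cw_j^{\beta/(1+\beta)} .
\]
Thus $s_j=O(j^{-1/(1+\beta)})$ and $\sum s_j^k<\infty$. The probability that $k$ is never drawn is
\[
\prod_{j\ge0}\frac{(1-s_j)^k}{(1-s_j)^k+s_j^k}>0 .
\]
On this event $0$ is a.s.\ drawn infinitely often, so the parameter tends to $0$. By Lemma~\ref{tools}(b), the frequency of $0$ tends to $1$. The weight at $0$ tends to $1$ and the other observed weights vanish. Hence $\xi_n\to1$ and $\sigma_n\to0$.
\end{proof}

For cross-entropy, $k=2$ is enough: the failure already occurs with two tosses of a coin. The example satisfies (A1)--(A3) by Proposition~\ref{expo} below, so the variance criterion is asymptotically optimal on it.

\begin{remark}
At $\alpha=2$, Assumption (A2) cannot be dropped. On $[0,2]$ with Lebesgue measure, take $F=1$ and $r=1/4$. For a finite set $S$ of cardinality $x$, let $q_S$ equal $2$ on $S$, $1/(x+2)$ on the rest of $[0,1]$, and $(x+1)/(x+2)$ on the rest of $(1,2]$.

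The penalty increases with $x$, by less than $1/4$ per point. A sample point left out of $S$ costs at least $1/2$. So $J_n$ is minimised by $S=\{Y_1,\dots,Y_n\}$, and the events $\{Y_i\le1\}$ are independent with probabilities $1/(i+1)$. With probability tending to $1/4$, none of them occurs for $n/4<i\le n$. Independently, the earlier ones contribute at most $1/2$ to $\xi_n$ with probability at least $1/2$, by Markov's inequality. The contribution of $(1,2]$ tends to $1$. Hence $\xi_n$ does not converge in probability to $\mu=2$.
\end{remark}

\section{Examples of families of densities}\label{sec-ex}

\subsection{Families with simple level sets}

\begin{proposition}\label{A2}
Assumption (A2) holds for every integrable $F$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\cq$ is contained in a finite dimensional exponential family $q_\theta=e^{\theta\cdot T-\psi(\theta)}$.
\item[(b)] $\cq=\{q_\theta\}$, where $(\theta,y)\mapsto q_\theta(y)$ is continuous in $\theta$ and definable in the real field with exponentiation.
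\item[(c)] $\lambda$ is Lebesgue measure on $\R^m$ and the elements of $\cq$ are log-concave.
\end{enumerate}
\end{proposition}
\begin{proof}
We use the following result of Adams and Nobel~\cite{AN}, in the form of \cite[Theorem 1.6]{vH}. Suppose that a class of measurable sets has finite Vapnik--Chervonenkis (VC) dimension, and that its indicators have a countable subset which is dense for pointwise convergence. Then it has finite $L^1$ bracketing numbers under every probability measure. We apply this to the measure proportional to $|F|\lambda$. To a bracket $[g^-,g^+]$ we associate $B=\{g^->0\}$, which gives (A2).

In case (a), the sets $\{q<t\}$ are preimages by $T$ of half-spaces, so they form a VC class. In case (b), they form a definable family in an o-minimal structure~\cite{Wi}, hence a VC class \cite[Chapter 5]{vdD}. For density, fix finitely many points $y_j$. Choose a rational $t'<t$ such that no $q_\theta(y_j)$ lies in $[t',t)$, then take $\theta'$ close to $\theta$ in a countable dense set. The sets $\{q_\theta<t\}$ and $\{q_{\theta'}<t'\}$ agree on the $y_j$. The same argument applies to half-spaces.

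In case (c), let $K$ be a ball that carries all but $\eps/2$ of $\int|F|$. By Blaschke's theorem, the nonempty convex sets $K\cap\{q\ge t\}$ have a finite $\delta$-net for the Hausdorff distance. Let $\cb_\eps$ consist of $K$ and of the complements in $K$ of the closed $\delta$-neighbourhoods of the net. By Steiner's formula, the volume lost inside $K$ is $O(\delta)$, uniformly. Take $\delta$ small.
\end{proof}

Case (b) covers densities that are continuous in the parameter and are written with finitely many arithmetic operations, exponentials, logarithms and maxima. An example is a discretised Brownian motion whose feedback drift is a ReLU network of fixed architecture, with unrestricted coefficients.

To check (A3) we use a consequence of Fatou's lemma. Suppose that $\vs<\infty$, that $p_j\in\cu_j$, and that a subsequence converges a.e.\ to $cp$ with $c\in[0,1]$ and $p\in\cq$. Then $v(p)/c\le\vs$, so that
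\begin{equation}\label{fatou}
c=1\quad\text{and}\quad v(p)=\vs .
\end{equation}

\subsection{Exponential families}

Let $\lambda$ be a probability measure and $\psi(\theta)=\log\int e^{\theta\cdot T}$. Take $\cq=\{q_\theta:\psi(\theta)<\infty\}$ and $r=e^{-|T|^2}$. Here $J_n$ is convex in $\theta$.

\begin{proposition}\label{expo}
Assume that no affine hyperplane contains $T(y)$ for almost every $y$ with $F(y)\neq0$. Assume that $v$ has a minimiser $\ts$ near which $\psi$ and $v$ are finite. Then (A1)--(A3) hold, and the parameter of $q_n$ in Algorithm~\ref{greedy} converges a.s.\ to $\ts$.
\end{proposition}
\begin{proof}
The penalty is finite on $\cq$, so (A1) holds. The function $\log v=\psi+\log\int F^2e^{-\theta\cdot T}$ is strictly convex on its domain, so $\ts$ is unique.

Let $q_{\theta_j}\in\cu_j$. We claim that $(\theta_j,\psi(\theta_j))$ is bounded. Otherwise, along a subsequence its norm tends to infinity and its direction converges to a unit vector $(a,b)$. Where $a\cdot T>b$ we have $q_{\theta_j}\to\infty$, so this set is null by Fatou's lemma. Where $a\cdot T<b$ we have $q_{\theta_j}\to0$, so $F=0$ a.e.\ there, since $v_j(q_{\theta_j})$ is bounded. This contradicts the assumption on $T$.

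If $(\theta,b)$ is a limit point, then $\psi(\theta)\le b$ by Fatou's lemma, and the densities converge to $e^{\psi(\theta)-b}q_\theta$. By \eqref{fatou}, $\theta=\ts$. So the sets $\cu_M$ shrink to $\ts$.

Given $\delta>0$, put $\Gamma=e^{\delta(1+|T|)}$. For large $M$ we have $q_{\ts}/\Gamma\le q\le\Gamma q_{\ts}$ on $\cu_M$. We may therefore take
\[
D(t)=\int\Gamma q_{\ts}\ind{F^2\Gamma^2>t\,q_{\ts}^2},\qquad\int_0^\infty D(t)\,dt=\int F^2\Gamma^3/q_{\ts}.
\]
The last integral is finite for small $\delta$. Finally, Theorem~\ref{clt} shows that $q_n$ eventually lies in each $\cu_M$.
\end{proof}

This includes Esscher transforms and Gaussian densities with free mean and covariance, provided that the optimum lies strictly inside the region of finite variance.

\subsection{Finite mixtures}

Let $\lambda$ be Lebesgue measure on $\R^m$ and $r(y)=e^{-|y|^4}$. Let $\cq$ consist of all mixtures of at most $k$ Gaussian densities, or of at most $k$ Student densities with a fixed number of degrees of freedom. Weights, locations and scatter matrices are unrestricted. Put $w(y)=e^{|y|^2}$ in the Gaussian case and $w=1$ in the Student case.

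\begin{proposition}
Assume that $\vs<\infty$. Then (A1) and (A2) hold and $v$ has a minimiser. If every minimiser $p$ satisfies $\int|F|(|F|/p)^{1+\eta}w^\eta<\infty$ for some $\eta>0$, then (A3) holds.
\end{proposition}
\begin{proof}
The penalty is finite on $\cq$, and Proposition~\ref{A2}(b) applies. A component has the form $(\det\Sigma)^{-1/2}h((y-a)^*\Sigma^{-1}(y-a))$, where $h$ is decreasing and $u^{m/2}h(u)\to0$ both at $0$ and at infinity.

We first show that a component tends to $0$ locally in measure when $(a,\Sigma)$ leaves every compact set. Otherwise, along a subsequence, the ellipsoid $\{(y-a)^*\Sigma^{-1}(y-a)\le u\}$ on which it is at least some $\eps>0$ meets a fixed ball in volume at least $\eps$. Its volume is at most $1/\eps$. So its centre is bounded, and its axes are bounded above and below. Thus $u\Sigma$ stays in a compact set of positive definite matrices. The identity $\eps=\det(u\Sigma)^{-1/2}u^{m/2}h(u)$ then keeps $u$ away from $0$ and infinity, which is a contradiction.

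Now let $p_j\in\cu_j$. Along a subsequence the weights converge, and each component either has convergent parameters or tends to $0$ a.e. The limit is $cp$ with $c\le1$ and $p\in\cq$. By \eqref{fatou}, $c=1$ and $p$ is a minimiser. Keeping only the convergent components shows that, for each $\delta>0$, we have $p_j\ge\frac12w^{-\delta}p$ far enough along the subsequence.

If \eqref{lyap} failed for all $M$ and $\eta$, we could choose the $p_j$ with $\int|F|(|F|/p_j)^{1+1/j}\ge j$. The lower bound on $p_j$ and the assumption on $p$ exclude this.
\end{proof}

The moment condition holds, for instance, when $F$ is bounded with compact support. In the Student case it is enough that $|F|$ be bounded by a multiple of one component.

\section{Application to Gaussian random vectors}\label{sec-gauss}

\subsection{The setting}

We want $\mu=\E f(G)$, where $G$ is standard normal in $\R^m$ and $f$ is a Borel function that is not a.e.\ zero. As in~\cite{LL}, the drift is $A\theta$ with $\theta\in\R^d$. We normalise the matrix $A$ so that $A^*A=I_d$, where ${}^*$ denotes transposition. Thus $\lambda$ is the law of $G$, $F=f$, and $q_\theta(y)=e^{A\theta\cdot y-|\theta|^2/2}$. We assume only that
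\begin{equation}\label{finite}
v(\theta)=\E\big(f(G)^2e^{-A\theta\cdot G+|\theta|^2/2}\big)<\infty\quad\text{for all }\theta .
\end{equation}
This holds if $\E|f(G)|^{2+\eps}<\infty$ for some $\eps>0$. The function $v$ is then smooth and $\log v(\theta)-|\theta|^2/2$ is convex, so $v$ has a unique minimiser $\ts$.

Let $(G_n)$ be independent copies of $G$. Put $Y_n=G_n+A\theta_{n-1}$ and $Z_n=A^*G_n$. The $n$-th term of the sum in \eqref{J} is
\[
\ell_n(\theta)=H_n^2\,e^{-u\cdot Z_n+|u|^2/2},\qquad u=\theta-\theta_{n-1} .
\]
It satisfies $\E_{n-1}\ell_n(\theta)=v(\theta)$ and $\E_{n-1}(H_n^2Z_n)=-\nabla v(\theta_{n-1})$.

\subsection{A recursion without gain}

We summarise the past by one function of the same shape as $\ell_n$. Let $S_n$ and $\theta_n$ be the minimum and the minimiser of
\begin{equation}\label{gn}
g_n(\theta)=S_{n-1}e^{|\theta-\theta_{n-1}|^2/2}+\ell_n(\theta).
\end{equation}
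The first order condition reduces this to a scalar equation.

\begin{algo}[Recursive greedy importance sampling]\label{rec}
Start from any $\theta_0\in\R^d$ and $S_0\ge0$, for instance $\theta_0=0$ and $S_0=0$. At step $n$ compute
\[
H_n=f(G_n+A\theta_{n-1})\,e^{-\theta_{n-1}\cdot Z_n-|\theta_{n-1}|^2/2}.
\]
If $H_n=0$, leave $(\theta,S)$ unchanged. Otherwise let $\gamma_n$ be the unique solution in $(0,1]$ of
\[
S_{n-1}\gamma=H_n^2(1-\gamma)e^{-\gamma|Z_n|^2},
\]
and set
\[
\theta_n=\theta_{n-1}+\gamma_nZ_n,\qquad S_n=e^{\gamma_n^2|Z_n|^2/2}\big(S_{n-1}+H_n^2e^{-\gamma_n|Z_n|^2}\big).
\]
\end{algo}

\begin{theorem}\label{online}
Assume \eqref{finite}. Then, almost surely,
\[
\theta_n\to\ts,\qquad S_n/n\to\vs,\qquad\xi_n\to\mu,\qquad\sigma_n^2\to\vs-\mu^2,
\]
and $\sqrt n(\xi_n-\mu)$ converges in law to ${\mathcal N}(0,\vs-\mu^2)$. If moreover $\int f^4/q_\theta^3<\infty$ for all $\theta$, then
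\[
|\theta_n-\ts|=O_\P(n^{-1/2}),\qquad\sum_{i<n}\big(v(\theta_i)-\vs\big)=O_\P(\log n).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: two pathwise inequalities.} Unless $g_n$ is identically zero, $\log g_n(\theta)-|\theta|^2/2$ is convex. Hence $g_n(\theta)\ge S_ne^{|\theta-\theta_n|^2/2}$. By induction, for all $\theta$,
\begin{equation}\label{minor}
S_ne^{|\theta-\theta_n|^2/2}\le L_n(\theta):=S_0e^{|\theta-\theta_0|^2/2}+\sum_{i\le n}\ell_i(\theta).
\end{equation}
For fixed $\theta$, Lemma~\ref{tools}(a) gives $L_n(\theta)=O(n\log^2n)$ a.s. The sequence $S_n$ is nondecreasing. It is eventually positive, because the drift does not move until a nonzero payoff is seen.

If $S_{n-1}>0$ and $0\le w\le H_n^2$, the inequality $e^x\ge1+x$ in \eqref{gn} gives
\begin{equation}\label{incr}
S_n-S_{n-1}\ge\min_u\Big(\frac{S_{n-1}|u|^2}2+w(1-u\cdot Z_n)\Big)=w-\frac{w^2|Z_n|^2}{2S_{n-1}} .
\end{equation}

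\emph{Step 2: $S_n$ grows almost linearly.} Let $B=\{y:|A^*y|\le b,\ 1/b\le|f(y)|\le b\}$, with $b$ so large that $\lambda(B)>0$. On $B$,
\[
e^{-|\theta|^2/2-b|\theta|}\le q_\theta\le e^{b^2/2}.
\]
Apply \eqref{minor} at the $2d$ points $\pm(b+1)\sqrt d\,e_j$, where $(e_j)$ is the canonical basis. This gives
\[
|\theta_n|^2/2+(b+1)|\theta_n|\le\log n+2\log\log n+O(1)\quad\text{a.s.}
\]
Separating the cases $|\theta_n|\ge\sqrt{\log n}$ and $|\theta_n|<\sqrt{\log n}$, we deduce that $|\theta_n|^2/2+b|\theta_n|\le\log n-4\log\log n$ eventually. So, for large $n$, we have $q_{\theta_{n-1}}\ge(\log^3n)/n$ on $B$. Also $|Z_n|^2=|A^*Y_n-\theta_{n-1}|^2\le3\log n$ whenever $Y_n\in B$.

For $n\ge2$ set
\[
x_n=\one_B(Y_n)\min\Big(\frac{H_n^2}{S_{n-1}},\frac1{3\log n}\Big),
\]
with $x_n=0$ if $S_{n-1}=0$. Taking $w=x_nS_{n-1}$ in \eqref{incr} gives $\log(S_n/S_{n-1})\ge x_n/4$ for large $n$. Hence $\sum_{i\le n}x_i=O(\log n)$, by \eqref{minor}. For large $n$ and some $c>0$, we also have
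\[
\E_{n-1}x_n=\int_B\min\Big(\frac{f^2}{q_{\theta_{n-1}}S_{n-1}},\frac{q_{\theta_{n-1}}}{3\log n}\Big)\ge c\min\Big(\frac1{S_{n-1}},\frac{\log^2n}n\Big).
\]
Sum over the indices between $n/2$ and $n$ and use Lemma~\ref{tools}(b). We get $\min(n/S_n,\log^2n)=O(\log n)$, that is, $n/S_n=O(\log n)$ a.s.

\emph{Step 3: $\liminf S_n/n\ge\vs$.} Now \eqref{minor} gives $|\theta_n|^2=O(\log\log n)$. So, for large $n$, we have $f^2/q_{\theta_{n-1}}^2\le n^{1/4}$ on $B$. Let $w_n=\one_B(Y_n)\min(H_n^2,n^{1/4})$. By \eqref{incr}, $S_n-S_{n-1}\ge(1-o(1))w_n$. For large $n$ we have $\E_{n-1}w_n=v^B(\theta_{n-1})$, where $v^B(\theta)=\int_Bf^2/q_\theta$. The martingale strong law yields $\liminf S_n/n\ge\inf v^B$ a.s. As $b\to\infty$, the continuous coercive functions $v^B$ increase to $v$. Their infima therefore increase to $\vs$.

\emph{Step 4: convergence.} For $\rho'>0$ let $\Gamma(y)=e^{\rho'|A^*y|+\rho'^2/2}$. If $|\theta|,|\theta'|\le\rho'$, then
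\begin{equation}\label{domG}
\int q_\theta\ind{f^2>t\,q_\theta q_{\theta'}}\le\int\Gamma\,\ind{f^2\Gamma^2>t}.
\end{equation}
The right side has integral $\int f^2\Gamma^3$ over $t$, which is finite by \eqref{finite}. Write $L_n=L_n(\ts)$. By Lemma~\ref{tools}(c), a.s.\ for every integer $\rho$,
\[
N^\rho_n:=\sum_{i\le n}(\ell_i(\ts)-\vs)\ind{|\theta_{i-1}-\ts|\le\rho}=o(n).
\]
By Fatou's lemma there is a.s.\ a finite $C\ge\vs$ such that $L_n\le Cn$ infinitely often. Choose $\rho$ with $\vs e^{\rho^2/2}\ge2(C+2)$. Then choose $n_0$ with $L_{n_0}\le Cn_0$, so large that $S_n\ge n\vs/2$ and $|N_n^\rho|\le n$ for all $n\ge n_0$.

Suppose that $L_i\le(C+2)i$ for $n_0\le i\le n$. By \eqref{minor}, $|\theta_i-\ts|\le\rho$ for these $i$. Therefore
\[
L_{n+1}=L_{n_0}+(n+1-n_0)\vs+N^\rho_{n+1}-N^\rho_{n_0}\le(C+2)(n+1).
\]
By induction $\theta_n$ stays in the ball, and so $L_n/n\to\vs$. Together with \eqref{minor} and Step 3, this gives $S_n/n\to\vs$ and $\theta_n\to\ts$. The statements on $\xi_n$ and $\sigma_n$ follow as in Step 3 of the proof of Theorem~\ref{clt}, with $\chi_i=\ind{|\theta_{i-1}-\ts|\le1}$ and the bound \eqref{domG}.

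\emph{Step 5: the rate.} Under the additional assumption, $\E_{n-1}(H_n^4(1+|Z_n|)^3)$ is a locally bounded function of $\theta_{n-1}$. Put $\gamma_n=0$ when $H_n=0$. With $a_n=H_n^2/S_{n-1}$, the equation for $\gamma_n$ gives
\[
0\le\gamma_n\le a_n,\qquad a_n-\gamma_n\le a_n^2(1+|Z_n|^2).
\]
Let $\Delta_n=\theta_n-\ts$. Strong convexity of $\log v$ gives $\Delta_n\cdot\nabla v(\theta_n)\ge\vs|\Delta_n|^2$.

Let $\zeta$ be the first time $n\ge n_0\ge2$ at which $|\Delta_n|>1$ or $S_n/(n\vs)\notin[1/2,4/3]$. For $n\ge n_0$, on $\{\zeta>n\}$,
\[
\E_n|\Delta_{n+1}|^2\le|\Delta_n|^2-\frac2{S_n}\Delta_n\cdot\nabla v(\theta_n)+\frac{C'}{n^2}\le\Big(1-\frac3{2n}\Big)|\Delta_n|^2+\frac{C'}{n^2},
\]
with $C'$ deterministic. Hence $\E(|\Delta_n|^2\ind{\zeta>n})=O(1/n)$. By Step 4, $\P(\zeta<\infty)\to0$ as $n_0\to\infty$. Since $v(\theta)-\vs=O(|\theta-\ts|^2)$ on bounded sets, both estimates follow.
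\end{proof}

\subsection{Complexity}

A step of Algorithm~\ref{rec} uses one payoff evaluation, products by $A$ and $A^*$, and the solution of one monotone scalar equation. The state carried between steps consists of $d+1$ numbers and the running sums. With $S_0=0$, multiplying $f$ by a nonzero constant does not change $(\theta_n)$.

For large $n$, the update is close to $\theta_n=\theta_{n-1}+H_n^2Z_n/S_{n-1}$. This is the one-evaluation gradient scheme of~\cite{LL}, with a gain equivalent to $1/(n\vs)$. Such a gain is always large enough for the rate $n^{-1/2}$, because $\nabla^2v\ge v\,I_d$.

\section{Conclusion}

Sample average approximation can be run adaptively over non-compact and non-convex families, with a fixed penalty and no forced exploration. It is consistent under a bracketing condition, once a single density has finite variance and penalty. Under the further conditions (A1) and (A3), it attains the optimal variance. This property depends on the criterion, since every moment of order below $2$, and cross-entropy, can lose part of the integral for ever. For Gaussian drifts with finite variance, Algorithm~\ref{rec} is both adaptive and free of a gain sequence, which is the combination sought in~\cite{LL}.

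We have not bounded the time needed to reach the asymptotic regime. It may be long in high dimension, or when a neglected region has small mass. For non-convex families, optimality also presupposes that $J_n$ is minimised globally up to a vanishing relative error, although consistency does not.

\end{document}
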